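# An $\tilde\Omega(r^{4/9})$-Round Lower Bound for Parallel Matroid Intersection with Independence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The known sublinear-round algorithms for matroid intersection repeatedly compute bases of single matroids. With an independence oracle each such computation takes polynomially many rounds, and the two costs multiply. Known lower bounds did not show that this is necessary. For matroids of rank $r$, the best lower bound for intersection was $\tilde\Omega(r^{1/3})$ rounds, which Karp-Upfal-Wigderson [FOCS'85] had already proved for finding one basis.

We show that every randomized algorithm for intersecting two matroids of rank at most $r$ with polynomially many independence queries needs $\tilde\Omega(r^{4/9})$ rounds. This holds for laminar matroids on $O(r^{4/3})$ elements. A basis can be found in $\tilde O(r^{3/7})$ rounds, so as a function of the rank, intersection is polynomially harder than basis finding. We also show that a $(1-\varepsilon)$-approximation needs $\tilde\Omega((r/\varepsilon)^{1/3})$ rounds, for $\varepsilon$ between roughly $r^{-1/3}$ and a small constant, on ground sets of size $O(r/\varepsilon)$. As a function of the ground set size $n$ alone, our bounds equal the known $\tilde\Omega(n^{1/3})$.

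**Keywords and phrases** Matroid Intersection, Parallel Algorithms, Adaptivity, Lower Bounds

## 1 Introduction

**Matroid intersection.** The input consists of two matroids $\mathcal M_1$ and $\mathcal M_2$ on a common ground set $V$ of $n$ elements. The task is to find a set of maximum size that is independent in both. Throughout, $r$ is a known upper bound on the ranks of the two matroids, and hence on the size of the answer. Often $r$ is much smaller than $n$. In bipartite matching, for example, $n$ counts edges while $r$ is at most the number of vertices.

**Oracle access and rounds.** An *independence query* asks whether a given set is independent in a given matroid. A *rank query* asks for the size of its largest independent subset. A parallel algorithm submits its queries in batches, called *rounds*, and sees the answers at the end of each round. We ask how many rounds are needed when each round has $\mathrm{poly}(n)$ queries. The notations $\tilde O$ and $\tilde\Omega$ suppress factors polylogarithmic in $n$.

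**Previous work.** Karp-Upfal-Wigderson [10] studied the problem of finding a basis of one matroid with independence queries. They proved an upper bound of $O(\sqrt n)$ rounds and a lower bound of $\tilde\Omega(n^{1/3})$ rounds. Khanna-Putterman-Song gave randomized algorithms with $\tilde O(n^{7/15})$ rounds [11] and then $\tilde O(n^{3/7})$ rounds [12]. With rank queries one round suffices.

For two matroids, the augmenting path method [6] takes $O(r)$ rounds. Blikstad [2] gave the first sublinear bounds: $O(n^{3/4})$ rounds of rank queries and $O(n^{7/8})$ rounds of independence queries. Blikstad-Tu [3] improved these to $O(n^{1/3}r^{1/3})$ and $\tilde O(n^{1/3}r^{1/2})$. Both algorithms first compute a $(1-\varepsilon)$-approximation through a long sequence of basis computations. With an independence oracle, they pay for a new basis at every step.

Chakrabarty-Chen-Khanna [4] showed that a long sequence is unavoidable, since matroid intersection needs $\tilde\Omega(n^{1/3})$ rounds even with rank queries. Thus there are two known sources of sequentiality: finding a basis, and passing information between the two matroids. Each gives $\tilde\Omega(r^{1/3})$ rounds in terms of the rank. It remained possible that the two costs merely add, in which case intersecting two matroids would take no longer than finding a basis of one.

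**Our results.** We rule out this possibility when the complexity is measured by the rank.

▶ **Theorem 1** (Exact matroid intersection). *Let $n\ge 288r$. Consider a randomized algorithm that makes $\mathrm{poly}(n)$ independence queries per round. Suppose that, for any two laminar matroids of rank at most $r$ on $n$ elements, it computes the size of a largest common independent set with probability at least $2/3$. Then it uses*
$$\Omega\Big(\min\big\{(n/\log n)^{1/3},\ (r/\log n)^{4/9}\big\}\Big)$$
*rounds. In particular, it uses $\tilde\Omega(r^{4/9})$ rounds if $n\ge r^{4/3}$.*

A standard sampling argument turns the algorithm of [12] into one that finds a basis in $\tilde O(r^{3/7})$ rounds (Lemma 9). Since $3/7<4/9$, the two problems separate.

▶ **Corollary 2.** *Consider randomized algorithms that make polynomially many independence queries, on matroids of rank at most $r$ with $\lceil r^{4/3}\rceil$ elements. Finding a basis takes $\tilde O(r^{3/7})$ rounds, while matroid intersection requires $\tilde\Omega(r^{4/9})$ rounds.*

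Theorem 1 follows from a lower bound for approximation, in which the dependence on $r$ and the dependence on $\varepsilon$ multiply. The bounds of [10] and [4] give only the larger of $\tilde\Omega(r^{1/3})$ and $\tilde\Omega(1/\varepsilon)$.

▶ **Theorem 3** (Approximate matroid intersection). *Let $q,r$ be positive integers and put $\lambda=\lceil\ln(10qr^2)\rceil$. Suppose that*
$$5(\lambda/r)^{1/3}\le\varepsilon\le 1/32\qquad\text{and}\qquad n\ge 9r/\varepsilon .$$
*Consider a randomized algorithm that makes at most $q$ independence queries per round. Suppose that, for any two laminar matroids of rank at most $r$ on $n$ elements, it $(1-\varepsilon)$-approximates the size of a largest common independent set with probability at least $2/3$. Then it uses at least*
$$\frac1{300}\Big(\frac{r}{\varepsilon\lambda}\Big)^{1/3}$$
*rounds. The same holds if its queries to $\mathcal M_1$ may be rank queries.*

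▶ Remark 4. Our improvement is in the dependence on $r$ and $\varepsilon$, and it needs a ground set much larger than the rank. We do not improve the lower bound $\tilde\Omega(n^{1/3})$ in terms of $n$ alone, and we do not know whether the exponent $4/9$ is optimal. The size $r/\varepsilon$ of our ground sets is, up to logarithmic factors, the size of the subproblems in Quanrud's sparsification [13].

### 1.1 Technical Overview

We ignore logarithmic factors in this overview.

**A chain of hidden layers.** As in [4], we split the ground set at random into layers, and constrain alternate suffixes in the two matroids. Our layers come in the order
$$A_1,\ B_1,\ A_2,\ B_2,\ \dots,\ A_L,\ B_L.$$
An optimal solution takes $m$ elements from each pair $A_t\cup B_t$, so the rank is $Lm$.

Every hidden constraint has a slack of about $g$ against a set chosen without knowledge of the layers. If $g\ge\sqrt m$, random fluctuations do not use up this slack. To discover $B_t$, the algorithm must overload the constraint on $A_t\cup B_t$ by taking about $g$ elements of $A_t$. Hiding a low-rank set under a cardinality constraint in this way goes back to [8, 14]; see also [1]. The slack accumulates along the chain, which limits its length to $L\approx m/g$.

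**A lock in every layer.** In the second matroid we place a copy of the Karp-Upfal-Wigderson construction inside each $A_t$, and call it a *lock*. Even after $A_t$ is known, it takes $k\approx g^{1/3}$ rounds to find $g$ independent elements in it. Until then, every query that could reveal $B_t$ is rejected by the lock.

**Hiding the locks.** An algorithm could try to work on all the locks at once, by querying large random sets. This would turn the desired bound $Lk$ into $L+k$. We prevent it by making each $B_t$ larger than $A_t$ by a factor of about $L$, although the optimal solution takes equally many elements from both. A blindly chosen independent set then puts almost all of its elements in the sets $B_t$, and too few in any $A_t$ to reach even the first constraint of its lock. The extra elements enlarge the ground set but not the rank.

The algorithm must therefore open the locks in order. Since $r\approx L^2g$, this takes $Lk\approx (rL)^{1/3}$ rounds. The condition $g\ge\sqrt m$ allows $L$ up to $r^{1/3}$, which gives $r^{4/9}$.

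## 2 Preliminaries

### Matroids

A *matroid* on $V$ is a nonempty family of *independent* subsets of $V$ with two properties. It is closed under taking subsets. For independent sets $S,S'$ with $|S|<|S'|$, some element of $S'\setminus S$ can be added to $S$ while keeping it independent.

A *basis* is a maximal independent set. An element is *spanned* by a set if adding it does not increase the rank. A *loop* is an element that lies in no independent set. For an independent set $S$ and $R\subseteq V\setminus S$, the matroid $(\mathcal M/S)|R$ has as independent sets those $T\subseteq R$ for which $S\cup T$ is independent in $\mathcal M$.

▶ **Definition 5** (Laminar matroid). A family $\mathcal F$ of subsets of $V$ is *laminar* if any two of its members are disjoint or nested. Given nonnegative integers $c(F)$ for $F\in\mathcal F$, the sets $S$ that satisfy all the *constraints* $|S\cap F|\le c(F)$ form a matroid, called a *laminar matroid* (see [7]).

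### Algorithms

Bounds on rounds and queries are worst-case, and computation between rounds is unrestricted. We write $\mathrm{OPT}$ for the size of a largest common independent set. A *$(1-\varepsilon)$-approximation* is a number between $(1-\varepsilon)\mathrm{OPT}$ and $\mathrm{OPT}$. Our lower bounds also apply to algorithms that output a set, since one can take its size.

### Concentration

We use one probabilistic tool, the Chernoff bound for the hypergeometric distribution.

▶ **Lemma 6** (see [9, Theorems 2.1 and 2.10]). *Fix $T\subseteq U$ and let $P$ be a uniformly random subset of $U$ of a given size. Then $Z=|T\cap P|$ has mean $|T||P|/|U|$. If $\mathbb EZ\le\mu$ and $0<a\le\mu$, then*
$$\Pr\big[\,|Z-\mathbb EZ|\ge a\,\big]\le 2\exp\big(-a^2/(3\mu)\big).$$

## 3 Warm-up: One Matroid

We first describe the lock, and then bound the cost of finding a basis in terms of the rank. Both arguments use known ideas. We include proofs because we need these particular forms.

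### 3.1 The Lock

Fix positive integers $k$ and $\lambda$, and put
$$h=36k\lambda,\qquad c_i=(k+i)h\quad\text{for }1\le i\le k .$$

▶ **Definition 7** (Lock, after [10]). Let $A$ be a set whose size is divisible by $2k$. Partition it uniformly at random into $2k$ *cells* $Q_1,\dots,Q_{2k}$ of equal size. The *lock* on $A$ consists of the constraints $|S\cap Q_i|\le c_i$ for $1\le i\le k$. The other $k$ cells are *free*.

Half of $A$ lies in free cells. Nevertheless, a set chosen with knowledge of fewer than $k$ cells is almost always either small or rejected by one of the known cells or the next one.

▶ **Lemma 8.** *Let $1\le j\le k$, condition on $Q_1,\dots,Q_{j-1}$, and fix a set $T$. Except with probability $4ke^{-\lambda}$, the following holds: if $|T\cap Q_i|\le c_i$ for all $i\le j$, then $T$ satisfies all constraints of the lock and $|T\cap A|\le 6k^2h$.*

**Proof.** Let $R=Q_j\cup\dots\cup Q_{2k}$. This set is fixed by the conditioning, and it is split uniformly at random into $d=2k-j+1$ cells. Put $\mu=c_j+h/2$. This is an integer, and $\mu\le 3kh$, so
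$$\frac{(h/2)^2}{3\mu}\ge\frac h{36k}=\lambda .$$

Suppose first that $|T\cap R|\ge d\mu$. Fix a subset of $T\cap R$ of size exactly $d\mu$. Its intersection with $Q_j$ has mean $\mu$. By Lemma 6 with $a=h/2$, we have $|T\cap Q_j|>c_j$ except with probability $2e^{-\lambda}$. In that case the implication holds vacuously.

Suppose instead that $|T\cap R|<d\mu$. Then $|T\cap Q_i|$ has mean at most $\mu$ for each $i\ge j$. By Lemma 6 and a union bound, except with probability $4ke^{-\lambda}$ we have $|T\cap Q_i|\le c_j+h$ for all $i\ge j$. This gives the constraints with $j<i\le k$, because $c_i\ge c_j+h$. If the first $j$ constraints hold too, then each of the $2k$ cells contains at most $c_j+h\le 3kh$ elements of $T$. ◀

### 3.2 Finding a Basis of a Low-Rank Matroid

We use the main theorem of [12]: there is a randomized algorithm that, with probability at least $1/2$, finds a basis of any $s$-element matroid in $s^{3/7}\,\mathrm{polylog}(s)$ rounds of $\mathrm{poly}(s)$ independence queries. Sampling in the style of Clarkson [5] replaces the number of elements by the rank.

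▶ **Lemma 9.** *With probability at least $2/3$, a basis of an $n$-element matroid $\mathcal M$ of rank at most $r$ can be found in $\tilde O(r^{3/7})$ rounds of $\mathrm{poly}(n)$ independence queries.*

**Proof.** Start with $S=\emptyset$ and repeat the following $\lceil\log_2n\rceil+1$ times.

1. In one round, find the set $F$ of elements not spanned by $S$.
2. Choose a uniformly random $R\subseteq F$ of size $\min\{|F|,4r\}$.
3. Find a basis of $(\mathcal M/S)|R$ and add it to $S$.

For step 3, we run $O(\log n)$ copies of the algorithm of [12] in parallel and check their outputs in one more round. All executions of step 3 then succeed with probability at least $0.99$. For the analysis, suppose that a correct basis is supplied whenever this step fails.

If $|F|\le4r$, the iteration produces a basis of $\mathcal M$. Otherwise, let $e$ be a uniformly random element of $F\setminus R$. It is not spanned by $S\cup R$ exactly when it lies in every basis of $(\mathcal M/S)|(R\cup\{e\})$. At most $r$ of the $4r+1$ elements of $R\cup\{e\}$ have this property, and given this set, $e$ is uniform in it. So each iteration reduces the expected size of $F$ by a factor of at least $4$. At the end, $F$ is nonempty with probability at most $1/4$. ◀

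Thus, for one matroid, a large ground set costs only logarithmic factors. Any improvement on [12] would therefore widen the gap in Corollary 2.

## 4 Two Matroids

In this section we prove Theorems 1 and 3. We define two random instances with different optima, and show that few rounds of queries cannot tell them apart.

### 4.1 The Instances

**Parameters.** Let $k,\lambda,h$ and $c_i$ be as in Section 3.1. Let $L$ be a positive multiple of $8$ with $L\le k^3$. Put
$$g=16k^2h=576k^3\lambda,\qquad m=Lg,\qquad N=32Lm,\qquad \rho=Lm,\qquad \tau=L/8 .$$

**The random partition.** The ground set $V$ has $L(m+N)$ elements. Partition it uniformly at random into sets $A_1,B_1,\dots,A_L,B_L$ with $|A_t|=m$ and $|B_t|=N$. Partition each $A_t$ uniformly at random into $2k$ equal cells $Q_{t,1},\dots,Q_{t,2k}$.

For $1\le t\le L$, define the two suffixes
$$X_t=\bigcup_{u\ge t}(A_u\cup B_u),\qquad Y_t=X_t\setminus A_t .$$
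Let $\ell_t=L-t+1$ be the number of pairs in $X_t$. The capacities of the suffixes will be
$$x_t=\rho-(t-1)(m-g)=\ell_tm+(t-1)g,\qquad y_t=x_t-m/2 .$$

▶ **Definition 10** (The matroids). The matroid $\mathcal M_1$ has the constraints

- **(a)** $|S|\le\rho$;
- **(b)** $|S\cap Y_t|\le y_t$ for $1\le t\le L$.

The matroid $\mathcal M_2$ has the constraints

- **(c)** $|S\cap X_t|\le x_t$ for $1\le t\le L$;
- **(d)** $|S\cap(A_t\cup B_t)|\le m+g$ for $1\le t\le L$;
- **(e)** $|S\cap Q_{t,i}|\le c_i$ for $1\le t\le L$ and $1\le i\le k$.

The matroid $\mathcal M_2'$ has the constraints (c), (d), (e) and

- **(f)** $|S\cap A_\tau|\le g$.

Each of the three families of constraints is laminar. All three matroids have rank at most $\rho$, by (a) and because $X_1=V$ and $x_1=\rho$.

▶ **Lemma 11** (The gap). *For every choice of the partition, $(\mathcal M_1,\mathcal M_2)$ has $\mathrm{OPT}=\rho$, and $(\mathcal M_1,\mathcal M_2')$ has $\mathrm{OPT}<(1-\frac1{4L})\rho$.*

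**Proof.** For each $t$, take the $m/2$ elements in the free cells of $A_t$ and any $m/2$ elements of $B_t$. The resulting set $S$ has size $\rho$ and satisfies (a), (d) and (e). It also satisfies (b) and (c), since
$$|S\cap X_t|=\ell_tm\le x_t\qquad\text{and}\qquad |S\cap Y_t|=\ell_tm-m/2\le y_t .$$

Now let $S$ be independent in both $\mathcal M_1$ and $\mathcal M_2'$. The ground set is the union of the first $\tau-1$ pairs, the set $A_\tau$, and the suffix $Y_\tau$. Constraints (d), (f) and (b) give
$$|S|\le(\tau-1)(m+g)+g+y_\tau=\rho+(2\tau-1)g-\frac m2<\rho-\frac m4 ,$$
where we used $2\tau g=m/4$. Finally, $m/4=\rho/(4L)$. ◀

### 4.2 The Unexplored Suffix

We next show that a set chosen without knowledge of the partition of $Y_t$ is spread evenly over the sets $B_u$, and has few elements in the later cells.

▶ **Lemma 12.** *Let $t\le\tau$ and condition on the set $Y_t$. Fix $T\subseteq Y_t$ with $y_t\le|T|\le x_t$. Except with probability $(2L+4k(L-1))e^{-\lambda}$, both of the following hold:*

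1. *$m-g\le|T\cap B_u|\le m+g/2$ for all $u\ge t$;*
2. *$|T\cap Q_{u,i}|\le kh$ for all $u>t$ and $1\le i\le 2k$.*

**Proof.** Since $t\le L/8$, we have $t-1\le\ell_t/7$, and so $x_t\le\ell_t(m+g/7)$. Since $m=Lg$, we have $y_t=\ell_t(m-g)+Lg/2\ge\ell_t(m-g/2)$. Therefore
$$\ell_t(m-g/2)\le|T|\le\ell_t(m+g/7),\qquad \ell_tN\le|Y_t|\le\ell_t(N+m).$$

Each $B_u$ with $u\ge t$ is a uniformly random $N$-element subset of $Y_t$. The mean of $|T\cap B_u|$ is thus at most $m+g/7$, and at least
$$\Big(m-\frac g2\Big)\frac N{N+m}\ \ge\ \Big(m-\frac g2\Big)\Big(1-\frac1{32L}\Big)\ \ge\ m-\frac{2g}3 .$$
So item 1 holds for $u$ unless $|T\cap B_u|$ deviates from its mean by at least $g/3$. By Lemma 6 with $\mu=2m$, this has probability at most
$$2\exp\Big(-\frac{g^2}{54m}\Big)=2\exp\Big(-\frac{576k^3\lambda}{54L}\Big)\le2e^{-\lambda}.$$
The last inequality uses $L\le k^3$.

Each cell $Q_{u,i}$ with $u>t$ is a uniformly random subset of $Y_t$ of size $m/(2k)$. The mean of $|T\cap Q_{u,i}|$ is at most
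$$\frac{2m}N\cdot\frac m{2k}=\frac g{32k}=\frac{kh}2 .$$
By Lemma 6 with $a=\mu=kh/2$, item 2 fails for this cell with probability at most $2e^{-kh/6}\le2e^{-\lambda}$.

A union bound over at most $L$ sets $B_u$ and at most $2k(L-1)$ cells completes the proof. ◀

### 4.3 One Round of Queries

We index the first $k\tau$ rounds by the pairs $(t,j)$ with $1\le t\le\tau$ and $1\le j\le k$, in lexicographic order. In round $(t,j)$, we think of the algorithm as working on cell $j$ of lock $t$.

▶ **Definition 13** (History and exposed constraints). The *history* $H_{t,j}$ consists of

- the sets $B_u$ and all cells $Q_{u,i}$ with $u<t$;
- the set $A_t$;
- the cells $Q_{t,1},\dots,Q_{t,j-1}$.

The constraints *exposed* in round $(t,j)$ are

- constraint (a), and the constraints (b) and (c) on $Y_u$ and $X_u$ for $u\le t$;
- the constraints (d) on $A_u\cup B_u$ for $u<t$;
- the constraints (e) on the cells $Q_{u,i}$ with $u<t$, or with $u=t$ and $i\le j$.

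▶ **Observation 14.** *The history $H_{t,j}$ determines all exposed constraints except the one on $Q_{t,j}$, and that cell belongs to every later history. Conditioned on $H_{t,j}$, the partitions of $Y_t$ and of the rest of $A_t$ are uniformly random.*

The main lemma says that the constraints that are not exposed almost never affect an answer.

▶ **Lemma 15.** *Condition on $H_{t,j}$ and fix $T\subseteq V$. Each of the following statements holds except with probability $6kLe^{-\lambda}$.*

1. *If $T$ satisfies the exposed constraints of $\mathcal M_1$, then it is independent in $\mathcal M_1$.*
2. *If $T$ satisfies the exposed constraints of $\mathcal M_2$, then it is independent in $\mathcal M_2'$, and hence in $\mathcal M_2$.*

**Proof.** *Statement 1.* The number $|T\cap Y_t|$ is fixed by the conditioning. If it exceeds $y_t$, there is nothing to prove. Otherwise, fix a set $T'$ with $T\cap Y_t\subseteq T'\subseteq Y_t$ and $|T'|=y_t$. Suppose that the conclusions of Lemma 12 hold for $T'$.

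Let $u>t$. The sets $B_t,\dots,B_{u-1}$ lie in $Y_t\setminus X_u$, and each contains at least $m-g$ elements of $T'$. Hence
$$|T\cap Y_u|\le|T'\cap X_u|\le y_t-(u-t)(m-g)=y_u .$$
These are all the constraints of $\mathcal M_1$ that are not exposed.

*Statement 2.* If $|T\cap X_t|>x_t$, there is again nothing to prove. Otherwise, fix $T'$ with $T\cap Y_t\subseteq T'\subseteq Y_t$ and $|T'|=x_t$. Apply Lemma 12 to $T'$, and apply Lemma 8 to $T$ and the lock on $A_t$. The total failure probability is at most $(2L+4kL)e^{-\lambda}\le6kLe^{-\lambda}$.

Suppose that neither lemma fails and that $T$ satisfies the exposed constraints. We check the remaining ones.

- **Constraints (c).** For $u>t$, the argument above gives $|T\cap X_u|\le x_t-(u-t)(m-g)=x_u$.
- **Constraints (e).** Those in $A_t$ hold by Lemma 8. For $u>t$ we have $|T\cap Q_{u,i}|\le kh\le c_i$.
- **Constraints (d).** Lemma 8 gives $|T\cap A_t|\le6k^2h$, and Lemma 12 gives $|T\cap A_u|\le2k^2h$ for $u>t$. So $|T\cap A_u|\le g/2$ for all $u\ge t$. Together with $|T\cap B_u|\le m+g/2$, this proves (d) for all $u\ge t$.
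- **Constraint (f).** Since $\tau\ge t$, we have just shown that $|T\cap A_\tau|\le g/2$. ◀

### 4.4 Combining the Rounds

▶ **Lemma 16.** *Consider a randomized algorithm with at most $kL/8$ rounds of at most $q$ queries each. It may make rank or independence queries to the first matroid, and independence queries to the second. Run it with the same random bits on $(\mathcal M_1,\mathcal M_2)$ and on $(\mathcal M_1,\mathcal M_2')$, built from the same random partition. Then the two outputs differ with probability at most $q(kL)^2e^{-\lambda}$.*

**Proof.** Fix the random bits. We define a third, *ideal* run. In round $(t,j)$ of this run, each query is answered according to the laminar matroid given by the exposed constraints only.

Call a query of the ideal run *bad* if its answer differs from the true answer in at least one of the two instances. If no query is bad, then by induction on the rounds all three runs coincide.

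By Observation 14, the queries of round $(t,j)$ in the ideal run are determined by $H_{t,j}$. Condition on this history. A set that violates an exposed constraint is dependent in both instances. So by Lemma 15, each independence query is bad with probability at most $6kLe^{-\lambda}$.

For a rank query $T$ to $\mathcal M_1$, choose a largest $T_0\subseteq T$ that satisfies the exposed constraints of $\mathcal M_1$. These constraints are determined by $H_{t,j}$, so $T_0$ is a fixed set. The ideal answer is $|T_0|$. The true rank is at most $|T_0|$, with equality if $T_0$ is independent in $\mathcal M_1$. Applying Lemma 15 to $T_0$ gives the same bound on the probability that the query is bad.

There are at most $qkL/8$ queries in total, and a union bound proves the lemma. ◀

It remains to choose the parameters.

**Proof of Theorem 3.** Take $\lambda$ as in the theorem, and set
$$L=8\Big\lfloor\frac1{32\varepsilon}\Big\rfloor,\qquad\kappa=\frac r{576L^2\lambda},\qquad k=\lfloor\kappa^{1/3}\rfloor .$$
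Since $\varepsilon\le1/32$, we have $1/(8\varepsilon)\le L\le1/(4\varepsilon)$. The lower bound on $\varepsilon$ then gives $L^3\le r/(8000\lambda)$, so $\kappa\ge8L$. Hence $k\ge\kappa^{1/3}/2$ and $k^3\ge L$, as Section 4.1 requires.

The matroids have rank at most $\rho=576L^2k^3\lambda\le r$. The ground set has $(32L+1)\rho\le9r/\varepsilon$ elements. We add fixed loops to all three matroids to reach exactly $n$ elements, which affects none of the lemmas.

Suppose that the algorithm uses at most $kL/8$ rounds. By Lemma 11 and $\varepsilon\le1/(4L)$, no number is a correct output for both instances. The algorithm is correct on both with probability at least $1/3$, so its two outputs differ with at least this probability. But $kL\le\rho\le r$, so Lemma 16 bounds the same probability by $qr^2e^{-\lambda}\le1/10$. This is a contradiction.

The number of rounds therefore exceeds
$$\frac{kL}8\ \ge\ \frac1{16}\Big(\frac{rL}{576\lambda}\Big)^{1/3}\ \ge\ \frac1{16}\Big(\frac r{4608\,\varepsilon\lambda}\Big)^{1/3}\ \ge\ \frac1{300}\Big(\frac r{\varepsilon\lambda}\Big)^{1/3}. \qquad ◀$$

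**Proof of Theorem 1.** With $q=\mathrm{poly}(n)$ we have $\lambda=O(\log n)$. If $5(\lambda/r)^{1/3}>1/32$, then $r=O(\log n)$, and the claim only asks for a constant number of rounds. It holds because at least one round is needed.

Otherwise, put
$$\varepsilon=\max\big\{9r/n,\ 5(\lambda/r)^{1/3}\big\}.$$
Since $n\ge288r$, we have $\varepsilon\le1/32$, and the hypotheses of Theorem 3 hold. An exact algorithm is also a $(1-\varepsilon)$-approximation, so it needs
$$\Omega\Big(\big(r/(\varepsilon\lambda)\big)^{1/3}\Big)=\Omega\Big(\min\big\{(n/\lambda)^{1/3},\ (r/\lambda)^{4/9}\big\}\Big)$$
rounds. ◀

Corollary 2 follows from Theorem 1 and Lemma 9, since $r^{4/3}\ge288r$ for all large $r$.
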